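# One Density Identifies the Factors: Almost Sure Disentanglement for Square Isotropic Gaussian Process Generators with Regular Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised disentanglement is impossible in the worst case, because a generator can be composed with a distribution-preserving map that entangles its factors. We show that for random generators this obstruction has probability zero. We work in the square case, with $d\ge2$ factors and only $d$ observed coordinates, so that the data provide a single scalar density. The generator is drawn from an isotropic Gaussian process with Hölder continuous derivatives and an unknown kernel. Whenever it is a proper embedding of a convex latent support, the data density almost surely determines the factors up to a Euclidean similarity. Independent factors, at most one of them Gaussian, are determined up to order, signs, shift and scale. The result covers every such kernel, at the price of a condition on the unknown latent density. For kernels of finite smoothness, every positive Hölder factorized density is allowed. For smooth non-analytic kernels the log-density must be piecewise analytic, and for analytic kernels piecewise entire. We also obtain Bayesian consistency, but no rates.

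## 1 Introduction

In the standard model of representation learning, factors $z\in\mathbb R^d$ are drawn from a density $p$ and a learner sees $x=g(z)$. The learner should recover the individual coordinates of $z$.

Locatello et al. (2019) showed that this cannot be done in general. For a factorized $p$ they construct maps $f$ that preserve $p$ and mix every coordinate with every other. The generators $g$ and $g\circ f$ produce the same data, so each method fails on at least one of them. They asked for the inductive biases that overcome this to be made explicit, and they identified model selection without labels as a central problem.

Their argument does not say whether $g$ and $g\circ f$ are equally plausible. This suggests an average-case question: *if the generator is drawn at random, do unlabeled data determine the factors?*

We study this question for isotropic Gaussian processes, the most common nonparametric priors on functions. These priors prefer no latent axes. We allow only $d$ observed coordinates, which is the classical setting of nonlinear independent component analysis (ICA). There is then no curved data manifold whose shape could carry information. The learner sees one function,

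$$p_X(g(z))=\frac{p(z)}{|\det Dg(z)|},$$

and must recover from it the $d$ functions $g_1,\dots,g_d$ as well as $p$. A count of unknown functions suggests that this is hopeless. We prove that it is possible with probability one.

**Our contributions.**

- We construct one class of models in which the only ambiguity is a similarity of the latent space (Theorem 1). The class has probability one under every isotropic Gaussian process prior with Hölder continuous derivatives, provided the latent density is admissible in the sense of Section 3. Neither the kernel nor the latent density has to be known.
- For kernels of finite smoothness, such as Matérn kernels, every positive Hölder factorized density is admissible. It may even be chosen after seeing the generator. The mean of the process may be any real-analytic map, so an arbitrarily small random perturbation moves any real-analytic generator into the class.
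- For invertible generators and independent factors with at most one Gaussian, we deduce exact disentanglement. It follows that supervised disentanglement scores are determined by the unlabeled distribution. For a fixed prior and bounded convex latent support, we also prove posterior consistency (Section 5).

## 2 Other related work

Non-identifiability of nonlinear ICA goes back to a conditional quantile construction of Darmois; see Hyvärinen & Pajunen (1999). Many positive results add temporal structure, auxiliary variables or paired observations (Hyvärinen & Morioka, 2016; Khemakhem et al., 2020; Locatello et al., 2020).

Without side information, one line of work constrains the Jacobian to be isometric, conformal, orthogonal or sparse (Horan et al., 2021; Gresele et al., 2021; Buchholz et al., 2022; Zheng et al., 2022; Simon et al., 2026). A second line contrasts the regularity of the generator with that of the sources. Kivva et al. (2022) treat piecewise affine generators with mixture priors. Manring & Huang (2026) treat analytic generators whose source densities have kinks. We impose no such constraint on the Jacobian, and our generator and sources may both be rough or both be analytic.

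Gaussian process generators were introduced by Lawrence (2005). Whiteley et al. (2022) recover latent geometry from random field generators as the number of outputs tends to infinity. Here the number of outputs is $d$.

The closest technique is that of Anderes & Stein (2008) and Anderes & Chatterjee (2009). The latter recover a smooth planar deformation from one realization of a non-differentiable isotropic field, using local quadratic variations. Appendix B builds on that idea. In their problem the values of a field are observed and the deformation is fixed. In ours the random field is itself the deformation, and only the density it induces is observed. The idea that an output density carries a trace of an independently chosen mechanism also underlies Janzing et al. (2012).

## 3 Possibility result

Throughout, $d\ge2$. Let $\rho$ be a finite rotation-invariant measure on $\mathbb R^d$, not concentrated at $0$, with $\int|\omega|^{2+\epsilon}d\rho<\infty$ for some $\epsilon>0$. Let $\xi_1,\dots,\xi_d$ be independent centered Gaussian fields with kernel

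$$\mathbb E\,\xi_i(z)\xi_i(z')=\int e^{i\omega\cdot(z-z')}\,d\rho(\omega).$$

The moment condition gives sample paths with Hölder continuous derivatives. The generator is $g=g_0+\xi$, where $g_0:\mathbb R^d\to\mathbb R^d$ is real analytic.

Let $p$ be a probability density on an open set $\Omega$. We call $(\rho,g_0,p)$ **admissible** if there are countably many open boxes, with union dense in $\Omega$, on each of which $p$ is positive and satisfies the condition in the table. The three rows exhaust all $\rho$.

| Kernel type | Definition | Examples | Condition on each box |
|---|---|---|---|
| Rough | Some moment of $\rho$ is infinite | Matérn with $\nu>1$ | $\log p=\ell_0(z)+\sum_i\ell_i(z_i)$, with $\ell_0\in C^\infty$ and $\ell_1,\dots,\ell_d$ Hölder |
| Smooth | All moments are finite, but no exponential moment is | Spectral density $e^{-\sqrt{\lvert\omega\rvert}}$ | $\log p$ is real analytic |
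| Analytic | Some exponential moment is finite | Squared exponential, rational quadratic, band-limited | $\log p$ extends to an entire function; we also require $g_0=0$ |

Uniform, Gaussian and Laplace factors are admissible for every kernel.

**Theorem 1.** *There is a single class $\mathcal M$ of pairs $(g,p)$ with the following properties.*

1. *For every admissible $(\rho,g_0,p)$, almost surely $(g_0+\xi,p)\in\mathcal M$. If $\rho$ is rough, the exceptional null set does not depend on $p$.*
2. *Let $(g,p),(\tilde g,\tilde p)\in\mathcal M$. Let $f$ be a $C^1$ diffeomorphism from a connected open set $U\subset\tilde\Omega$ onto an open subset of $\Omega$, such that*
$$\tilde g=g\circ f\quad\text{and}\quad \tilde p=(p\circ f)\,|\det Df|\quad\text{a.e. on }U.\tag{1}$$
*Then $f(z)=\kappa Oz+z_*$ for some $\kappa>0$, orthogonal $O$ and $z_*\in\mathbb R^d$.*

The proof is in Appendices A–D.

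Condition (1) says that the two models generate the same data on the region considered. They may come from different kernels, means and latent densities. The map $f$ may depend on both generators in any way.

Consider the entangling map $f$ of Locatello et al. for uniform factors. It is not a similarity. Hence, for almost every $g$, the model $(g\circ f,p)$ lies outside $\mathcal M$, and a method that searches within $\mathcal M$ never returns it.

This agrees with their theorem, since membership in $\mathcal M$ is an inductive bias on both the method and the data. The bias specifies no kernel, no length scale and no axes. Some hypothesis beyond Gaussianity is necessary, because $g\circ f$ is also a Gaussian process when $f$ is fixed.

## 4 Proof design

**Rough kernels.** At small scales, $\log p_X$ fluctuates because of the Jacobian of $g$ and because of the marginals of $p$. The second effect can be much larger than the first. However, each marginal contributes a function of one factor only. We build a filter that removes these contributions for both models at once. The spectrum of what remains reveals the Euclidean metric of the latent space.

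**Quantile curves.** For smoother kernels we use a different observable. Given a unit vector $e$, define the latent vector field

$$X_e=\frac{\operatorname{adj}(Dg)\,e}{p}.$$

Let $\gamma$ be its integral curve from $z$, and put $h(t)=e\cdot g(\gamma(t))$. Two facts drive the proof.

First, *the curve $\gamma$ is independent of $e\cdot\xi$.* After a rotation of the outputs we may take $e=e_1$. The first column of the adjugate involves only $g_2,\dots,g_d$.

Second, *the function $h$ is observable.* Under (1), the identity $\operatorname{adj}(AB)=\operatorname{adj}(B)\operatorname{adj}(A)$ gives

$$Df\,\tilde X_e=\pm X_e\circ f.\tag{2}$$

So the functions $h$ based at $z$ in one model and at $f(z)$ in the other agree up to $t\mapsto-t$.

In fact $h'=\pm1/p_X$ along the curve, so $h$ is locally a conditional quantile function of $e\cdot x$. The construction that Darmois used to produce spurious solutions thus displays one Gaussian field along an independent curve.

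**Smooth kernels.** The growth of the Taylor coefficients of $h$ determines the Euclidean speed $|X_e|$, up to one global constant.

**Analytic kernels.** We show that $h$ can be continued analytically only as far as $\gamma$ can. This forces $f$ to extend to a complex tube or to all of $\mathbb C^d$. The Schwarz lemma or a growth estimate then makes it a similarity.

## 5 Key consequences

### 5.1 Are the factors identified?

An **embedded model** consists of a pair $(g,p)\in\mathcal M$ with $\Omega$ convex, and an observation $x=F(z)\in\mathbb R^n$, where $n\ge d$. We require that $F$ is $C^1$, that its first $d$ coordinates are $g$, and that on $\overline\Omega$ it is a proper injective immersion. The square case is $F=g$. Any further coordinates are otherwise arbitrary.

**Corollary 2.** *If two embedded models give the same law of $x$, then $z=\kappa O\tilde z+z_*$ as functions of $x$. If both have independent factors and at most one $z_i$ is Gaussian, then $O$ is a signed permutation.*

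*Proof.* The support of $x$ is the image of the closed latent domain in either model. So $f=F^{-1}\circ\tilde F$ is a homeomorphism between these closed convex sets. By invariance of domain it maps $\tilde\Omega$ onto $\Omega$. It is a $C^1$ diffeomorphism there because $F$ and $\tilde F$ are embeddings. It satisfies (1), so Theorem 1 applies.

By the Darmois–Skitovich theorem (see Comon, 1994), a source that occurs in two independent linear combinations of independent sources is Gaussian. Hence at least $d-1$ rows of $O$ have a single nonzero entry. Orthogonality gives the same for the last row. ∎

**Implications.** Under these hypotheses, one method works for all kernels. It chooses any embedded model with independent factors that fits the data distribution, and returns the inverse of its observation map.

### 5.2 Can models be selected without labels?

Consider a score of a candidate representation $r$ that depends only on the joint law of $(r(x),z)$. Suppose the score is unchanged by permuting and affinely rescaling the factors. For embedded models with independent factors and at most one Gaussian, Corollary 2 shows that the score is a function of $r$ and the law of $x$.

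**Implications.** In this setting, the unlabeled distribution contains all the information needed to rank trained models as a supervised evaluation would.

### 5.3 Can the generator be learned from samples?

Fix an admissible triple with $\Omega$ bounded and convex. Suppose that $g$ is an embedding of $\overline\Omega$ with positive probability, and let $\Pi$ be the prior conditioned on this event.

Embeddings form an open set in $C^1(\overline\Omega)$. The event therefore has positive probability if $g_0$ is an embedding. The same holds if $\rho$ has a positive density, since the prior then has full support.

**Corollary 3.** *For $\Pi$-almost every $g$, the posterior given $N$ unlabeled samples almost surely concentrates, in $C^1(\overline\Omega)$ and as $N\to\infty$, on*
$$\{g\circ s:\ s\text{ is a similarity preserving }p\}.$$

*Proof.* We follow Doob (1949). By martingale convergence, the posteriors converge weakly, almost surely, to the conditional law given all the samples. The samples determine the law of $x$. So the limit is almost surely carried by embeddings $g'$ with $(g',p)\in\mathcal M$ and the same law of $x$. By Corollary 2, these lie in the displayed set. Apply the portmanteau theorem to its open neighborhoods. ∎

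## 6 Conclusions

For isotropic Gaussian process generators and admissible latent densities, the nonlinear ambiguity behind the impossibility theorem almost surely disappears. This holds with only as many observed coordinates as factors. Three questions remain.

**Rates and algorithms.** The proofs use arbitrarily fine features of the density, and we give no sample bound or efficient algorithm. Recovery cannot be uniformly stable over $\mathcal M$, because entangled generators can be approximated by members of $\mathcal M$.

**General sources for smooth kernels.** We cover all positive Hölder factorized densities only when the kernel is rough. We do not know whether the stronger conditions in the other two cases are necessary.

**Other generators.** We do not treat non-injective observation maps or discrete factors. We make no claim that rendered image data follow these priors.

## References

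- Anderes, E., Chatterjee, S. Consistent estimates of deformed isotropic Gaussian random fields on the plane. *Ann. Statist.* 37, 2009.
- Anderes, E., Stein, M. Estimating deformations of isotropic Gaussian random fields on the plane. *Ann. Statist.* 36, 2008.
- Buchholz, S., Besserve, M., Schölkopf, B. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022.
- Chirka, E. *Complex Analytic Sets*. Kluwer, 1989.
- Comon, P. Independent component analysis, a new concept? *Signal Processing* 36, 1994.
- Doob, J. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 1949.
- Gresele, L., et al. Independent mechanism analysis, a new concept? *NeurIPS*, 2021.
- Hayman, W. *Meromorphic Functions*. Oxford, 1964.
- Horan, D., Richardson, E., Weiss, Y. When is unsupervised disentanglement possible? *NeurIPS*, 2021.
- Hyvärinen, A., Morioka, H. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*, 2016.
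- Hyvärinen, A., Pajunen, P. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12, 1999.
- Janson, S. *Gaussian Hilbert Spaces*. Cambridge, 1997.
- Janzing, D., et al. Information-geometric approach to inferring causal directions. *Artificial Intelligence* 182–183, 2012.
- Khemakhem, I., et al. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020.
- Kivva, B., et al. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.
- Lawrence, N. Probabilistic non-linear principal component analysis with Gaussian process latent variable models. *JMLR* 6, 2005.
- Locatello, F., et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.
- Locatello, F., et al. Weakly-supervised disentanglement without compromises. *ICML*, 2020.
- Manring, I., Huang, K. Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.
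- Simon, M., Frossard, P., De Vleeschouwer, C. Unsupervised disentanglement without compromises: how functional orthogonality enforces identifiability. arXiv:2606.21385, 2026.
- Whiteley, N., Gray, A., Rubin-Delanchy, P. Statistical exploration of the manifold hypothesis. arXiv:2208.11665, 2022.
- Zheng, Y., Ng, I., Zhang, K. On the identifiability of nonlinear ICA: sparsity and beyond. *NeurIPS*, 2022.

## A Proof of Theorem 1

At each point, $D\xi$ has independent nondegenerate Gaussian entries. By Fubini's theorem, almost surely $\det Dg\ne0$ almost everywhere.

Put $(g,p)$ in $\mathcal M$ if, for some admissible $(\rho,g_0,p)$, the path $g$ has this property and satisfies:

- the conclusions of Lemmas 1 and 3, for all allowed $(\alpha,\beta)$;
- the conclusion of Lemma 4, if $\rho$ is smooth;
- the holomorphic extension in Appendix D and the applicable conclusions of Lemmas 5–7, if $\rho$ is analytic.

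These are countably many almost sure conditions. For rough $\rho$, none involves $p$. This proves part 1. All comparisons of two models below are deterministic consequences of these conditions.

For part 2, let $U_0$ be the set of $z\in U$ such that $z$ lies in a box of $\tilde p$, $f(z)$ lies in a box of $p$, and $D\tilde g(z)$ is invertible. This set is open and dense in $U$, and (1) holds everywhere on it by continuity.

We show that $Df^\top Df=\kappa^2I$ on $U_0$ for a single constant $\kappa$. The cases are:

- at least one kernel is rough (Appendix B);
- neither is rough and at least one is smooth (Appendix C);
- both are analytic (Appendix D).

By continuity the identity then holds on $U$. So $f/\kappa$ locally preserves distances, and is a rigid motion because $U$ is connected. ∎

Constants in pathwise estimates may depend on the path.

## B Rough kernels

The lemmas of this appendix hold for every kernel. Fix a rational $\alpha\in(0,\frac12)$ with $\int|\omega|^{2+4\alpha}d\rho<\infty$, and an integer $\beta\ge2$.

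Let $I_0=\{|\omega|<2\}$ and $I_i=\{2^i\le|\omega|<2^{i+1}\}$ for $i\ge1$. Put $n_0=1+\rho(I_0)^{1/2}$ and $n_i=2^i\rho(I_i)^{1/2}$. Then $n_i\le C2^{-2\alpha i}$. Define

$$\mu(s)=\min(2^{\beta s},2^{\alpha s}),\qquad \theta_j=\max_i\,n_i\,\mu(i-j).$$

At scale $j$ we write $r=2^{-j}$, $\theta=\theta_j$ and $\eta=\theta^{1/(2\beta)}$. We have $r^\beta\le\theta\le Cr^\alpha$. In particular, $r\le\eta$ for large $j$, and any positive power of $\eta$ absorbs any power of $j$.

**Lemma 1.** *Almost surely $g\in C^{1,\alpha}_{\rm loc}$, and the following holds for large $j$, uniformly for $z$ and $y$ in compact sets:*
$$G(y):=\frac{g(z+ry)-g(z)}r=P(y)+W(y),\qquad P(y)=\eta^{-1}Q(\eta y).$$
*Here $Q$ is a polynomial of degree at most $\beta$ with bounded coefficients, $Q(0)=0$, $DQ(0)=Dg(z)$, and $\|W\|_{C^{1,\alpha/2}}\le Cj^2\theta$.*

*Proof.* Split $g=\sum_ig^{[i]}$ according to the spectral sets $I_i$, and include $g_0$ in $g^{[0]}$. Cover a compact set by $O(2^{id})$ cubes of side $2^{-i}$. Sobolev's inequality on each cube, Gaussian tail bounds and Borel–Cantelli give, for each order $l$,

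$$\sup|D^lg^{[i]}|\le C_l\,(i+1)\,n_i\,2^{(l-1)i}.$$

This implies $g\in C^{1,\alpha}_{\rm loc}$.

For $i>j$ we have $n_i\le\theta2^{-\alpha(i-j)}$. These blocks contribute $O(j\theta)$ to $G$ in $C^{1,\alpha/2}$.

For $i\le j$ and $s\in[0,1]$ we have $n_i\le C(\theta2^{\beta(j-i)})^s$. Take $s=(l-1)/\beta$. For $2\le l\le\beta+1$, these blocks contribute at most $Cj^2\theta^{(l-1)/\beta}$ to $D^lG$.

Let $P$ be the Taylor polynomial of degree $\beta$ of their contribution, with its linear part corrected to $Dg(z)$. The remainder and the correction are $O(j^2\theta)$. For $l\ge2$, the coefficients of degree $l$ in $Q$ are $O(j^2\eta^{l-1})$, hence bounded. ∎

Put $m=4\beta$. Fix a countable family of real functions $\chi\in C_c^\infty$ that is dense in Schwartz space. For such a $\chi$, vectors $v=(v_1,\dots,v_{2d})$ and an invertible matrix $A$, define

$$\psi_v=\prod_{l=1}^{2d}(v_l\cdot\nabla)^m\chi,\qquad Z_j(z;A,v)=\frac1\theta\int\operatorname{tr}\big(A^{-1}D\xi(z+rA^{-1}y)\big)\,\psi_v(y)\,dy.$$

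The function $\psi_v$ annihilates polynomials of degree below $m$. Therefore

$$\theta Z_j=\int\operatorname{tr}\big(A^{-1}DW(A^{-1}y)\big)\psi_v(y)\,dy+O(r^m).\tag{3}$$

**Lemma 2.** *Let $g$ satisfy Lemma 1 and be a diffeomorphism on an open subset of a box. There, put $L=(\log p-\log|\det Dg|)\circ g^{-1}$ and $A=Dg(z)$. Suppose that for each $i$ some $v_l$ satisfies $(A^{-1}v_l)_i=0$. Then, locally uniformly in $z$ and $v$,*
$$\int L(g(z)+ry)\,\psi_v(y)\,dy=-\theta Z_j(z;A,v)+o(\theta).$$

*Proof.* Near the support of $\psi_v$, let $\phi=G^{-1}$ and $\phi_0=P^{-1}=\eta^{-1}Q^{-1}(\eta\,\cdot)$. Then $\phi-\phi_0=O(j^2\theta)$ and $\phi(y)=A^{-1}y+O(\eta)$. We have

$$L(g(z)+ry)=\ell_0(z+r\phi)-\log|\det DG(\phi)|+\sum_i\ell_i(z_i+r\phi_i).$$

Expand the determinant and use Lemma 1. The first two terms equal

$$\ell_0(z+r\phi_0)-\log|\det DP(\phi_0)|-\operatorname{tr}\big(A^{-1}DW(A^{-1}y)\big)+O(j^2\theta\eta^{\alpha/2}).$$

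The part involving $\phi_0$ has the form $\Lambda(\eta y)$, where $\Lambda$ has bounded derivatives. Its integral against $\psi_v$ is $O(\eta^m)=O(\theta^2)$. By (3), the trace term gives $-\theta Z_j+o(\theta)$.

It remains to remove the marginals. Let $b(t)=\ell_i(z_i+rt)-\ell_i(z_i)$, which is $O(r^c)$ for some $c>0$. A change of variables gives

$$\int b(\phi_i(y))\psi_v(y)\,dy=\int b(w_i)\,\psi_v(P(w))\,|\det DP(w)|\,dw+O(r^cj^2\theta),$$

where $w$ ranges over a fixed ball.

Hold $Q$ fixed and expand $\psi_v(\eta^{-1}Q(\eta w))\,|\det DQ(\eta w)|$ in powers of $\eta$, with remainder $O(\eta^{2\beta})=O(\theta)$. The coefficient of $\eta^k$ is a sum of derivatives of $\psi_v$, evaluated at $Aw$, multiplied by polynomials in $w$ of degree at most $2k<m$.

Each of these derivatives is, as a function of $w$, an $m$-th derivative in the direction $A^{-1}v_l$ of a compactly supported function. The function $b(w_i)$ is constant in that direction. Integration along it kills every term of the expansion. The remainder contributes $O(r^c\theta)=o(\theta)$. ∎

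Let $\nu_j$ be the image of $\rho/(r\theta)^2$ under $\omega\mapsto r\omega$. Summing over dyadic shells gives

$$\int\min(|\omega|^{2\beta+3},|\omega|^2)\,d\nu_j\le C.\tag{4}$$

The field $Z_j$ is stationary and Gaussian in $z$, with variance

$$V_j(A,v)=\int|A^{-\top}\omega|^2\,|\hat\psi_v(A^{-\top}\omega)|^2\,d\nu_j(\omega).$$

**Lemma 3.** *Almost surely, the following holds for every $\chi$ in the family, every Hölder map $z\mapsto(A(z),v(z))$ on an open set with $A(z)$ invertible, and every continuous $u$ with compact support in that set:*
$$\int u(z)\big[Z_j(z;A(z),v(z))^2-V_j(A(z),v(z))\big]dz\to0.$$

*Proof.* First fix $(A,v)$ in a compact parameter set. On the sphere $|\omega|=t$, the integrand of $V_j$ and each of its angular derivatives are $O(\min(t^{2m},1))$. Since $d\ge2$, the Fourier transform of a smooth density on the unit sphere decays at least with exponent $\frac12$. Together with (4), this bounds the covariance of $Z_j$ at distance $s$ by $C(r/s)^{1/2}$.

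The average of $Z_j^2$ over a cube of side $\sqrt r$ therefore has variance $O(\sqrt r)$. All moments of a centered Gaussian quadratic form are controlled by its variance (Janson, 1997). So the average deviates from $V_j$ by more than $r^{1/8}$ with probability $O(r^q)$, for every $q$.

Take a union bound over the grid cubes in a compact set and over an $r$-net of parameters, and apply Borel–Cantelli.

By (3), up to an error $O(r^m/\theta)$, the field $Z_j$ is bounded by $Cj^2$ and is Hölder in $(A,v)$ with constant $Cj^2$. By (4), the functions $V_j$ are uniformly Lipschitz. We may thus replace $(A(z),v(z))$ on each cube by a net point, at a cost $o(1)$. Summing over cubes proves the claim. ∎

**Comparing two models.** Suppose at least one kernel is rough, and put $N_i=\max(n_i,\tilde n_i)$. Choose $\alpha$ valid for both kernels, and $\beta$ such that $N_i2^{\beta i}$ is unbounded. Let $\Theta_j=\max(\theta_j,\tilde\theta_j)$.

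We first show that $\Theta_j=N_j$ for infinitely many $j$. This is the Pólya peak argument (see Hayman, 1964). Given $J$, let $j$ maximize $N_i\mu(i-J)$ over $i$. Since $\mu(s+t)\ge\mu(s)\mu(t)$, we get $N_i\mu(i-j)\le N_j$ for all $i$, that is, $\Theta_j=N_j$. Also $N_j2^{\beta j}\ge\max_{i\le J}N_i2^{\beta i}$, so $j\to\infty$ as $J\to\infty$.

Along a subsequence of these $j$, the measures $(\theta_j/\Theta_j)^2\nu_j$ and $(\tilde\theta_j/\Theta_j)^2\tilde\nu_j$ converge vaguely on $\mathbb R^d\setminus\{0\}$. Call the limits $\nu$ and $\tilde\nu$. They are rotation invariant and satisfy (4). At least one of them has mass at least $1$ on $\{1\le|\omega|\le2\}$.

Near a point of $U_0$, condition (1) says that the two models have the same function $L$. Let $A(x)$ and $\tilde A(x)$ be their Jacobians at the preimages of $x$. Let $v(x)$ consist of the $2d$ columns of these two matrices. Because $d\ge2$, Lemma 2 applies to both models with the same filter $\psi_{v(x)}$.

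Square the filtered value of $L$, divide by $\Theta_j^2$, and integrate against a test function of $x$. Lemma 3, the bound (4) and continuity in $x$ show that, for every $x$, the function

$$\zeta\mapsto|\zeta|^2\,|\hat\chi(\zeta)|^2\prod_l(v_l\cdot\zeta)^{2m}$$

has the same integral under $(A^{-\top})_*\nu$ and $(\tilde A^{-\top})_*\tilde\nu$.

Both measures are even and give no mass to hyperplanes. By density and polarization in $\chi$, they are equal. Since $\tilde A=A\,Df$, we obtain

$$\tilde\nu=(Df(z)^\top)_*\nu\qquad\text{for all }z\in U_0.\tag{5}$$

In particular, both limits are nonzero.

The group of invertible matrices $S$ preserving $\nu$ is bounded. Indeed, $\int(|S\omega|^2-1)_+\,d\nu$ is a finite constant on this group, and restricting to an annulus of positive mass bounds it below by $c\|S\|^2-C$. A bounded group preserves an inner product, and this group contains $O(d)$. So it equals $O(d)$. The same holds for $\tilde\nu$.

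By (5), $Df(z)^\top$ normalizes $O(d)$, so $Df(z)\in\kappa(z)O(d)$. Applying (5) at two points shows that the dilation by $\kappa(z)/\kappa(z')$ preserves $\nu$. Hence $\kappa$ is constant. ∎

## C Smooth kernels

For $k\ge2$ put

$$s_k^2=\int|\omega|^{2k}d\rho,\qquad R_k=(s_k/k!)^{1/(k-1)},\qquad R_k^*=\max_{2\le j\le k}R_j.$$

Since $\rho$ has no exponential moment, $R_k^*\to\infty$. For the function $h$ of Section 4, let $c_j=h^{(j)}(0)/j!$ and

$$H_k=\max_{2\le j\le k}|c_j|^{1/(j-1)}.$$

Fix a countable dense set of unit vectors $e$.

**Lemma 4.** *Almost surely, for every such $e$ and almost every $z$ in the boxes, $H_k/R_k^*\to|X_e(z)|$.*

*Proof.* By Fubini's theorem it suffices to fix $e$ and $z$. Take $z=0$. Write $R=R_k^*$ and $v=X_e(0)$, which is almost surely nonzero.

*Upper bound.* By Markov's inequality and Borel–Cantelli, the Hilbert–Schmidt norms satisfy $|D^j\xi(0)|\le Cjs_j$. Also $|D^jg_0(0)|\le C^jj!$.

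Let $G_k$ be the Taylor polynomial of degree $k$ of $R(g(y/R)-g(0))$. For complex $y$, its homogeneous part of degree $j\ge2$ is bounded by

$$\big(Cj(R_j/R)^{j-1}+C^jR^{1-j}\big)|y|^j.$$

By dominated convergence, $G_k(y)\to Dg(0)y$ locally uniformly in the unit ball of $\mathbb C^d$.

The holomorphic vector field $\operatorname{adj}(DG_k(y))e/p(y/R)$ therefore converges there to the constant $v$. Its integral curve $\gamma_k$ from $0$ satisfies $\gamma_k'(0)=v$ and

$$\gamma_k(t)\to tv\quad\text{locally uniformly on }|t|<1/|v|.\tag{6}$$

This curve agrees with $R\gamma(t/R)$ to order $k$. So for $2\le j\le k$, the $j$-th Taylor coefficient of $e\cdot G_k\circ\gamma_k$ is $c_jR^{1-j}$. The functions $e\cdot G_k\circ\gamma_k$ converge to a linear function on $|t|<1/|v|$. Cauchy's estimate gives $\limsup H_k/R\le|v|$.

*Lower bound.* As $H_k$ is nondecreasing, it suffices to treat indices with $R_k=R$. Condition on the components of $\xi$ orthogonal to $e$. This fixes $\gamma$ and $\gamma_k$. Then $c_k$ is Gaussian with variance

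$$\sigma_k^2=R^{2k}\int|q(\omega/R)|^2d\rho,$$

where $q(\omega)$ is the coefficient of $t^k$ in $e^{i\omega\cdot\gamma_k(t)}$. It is a polynomial of degree $k$ with leading part $(i\omega\cdot v)^k/k!$.

Fix a small $\epsilon>0$. We claim that, uniformly in $\lambda\ge(1-\epsilon)k$,

$$\Big(\text{mean of }|q|^2\text{ on }\{|\omega|=\lambda\}\Big)^{1/2}\ge e^{-(4\sqrt\epsilon+o(1))k}\,\frac{(\lambda|v|)^k}{k!}.\tag{7}$$

To prove this, rescale $t$ so that $|v|=1$, and choose a unit vector $v'\perp v$. Put

$$J(\zeta)=\frac{\zeta+\zeta^{-1}}2,\qquad \omega(\zeta)=\lambda\Big(J(\zeta)v+\frac{\zeta-\zeta^{-1}}{2i}v'\Big).$$

For $|\zeta|=1$ this is a real point of norm $\lambda$. The set

$$E=\{|\zeta|>1,\ |J(\zeta)|>1+3\epsilon\}\cup\{\infty\}$$

is a disc centered at $\infty$ in the coordinate $1/J$. On it, $|\omega(\zeta)|\le2\lambda|J|$.

Apply Cauchy's estimate on the circle $|t|=k/(\lambda|J|)$. Its radius is at most $((1-\epsilon)(1+3\epsilon))^{-1}<1$. By (6), $|\gamma_k(t)-tv|=o(1)|t|$ there. Hence

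$$|q(\omega(\zeta))|\le e^{k+o(k)}(\lambda|J|/k)^k.$$

So the holomorphic function $k!\,q(\omega(\zeta))/(i\lambda J)^k$ is bounded by $e^{o(k)}$ on $E$, and it equals $1$ at $\infty$. By the sub-mean value inequality for its log-modulus, its supremum on any fixed nonempty open subset of $E$ is at least $e^{-o(k)}$.

Take the subset $E\cap\{|\zeta|<1+4\sqrt\epsilon\}$, which is nonempty for small $\epsilon$. The function $q(\omega(\zeta))$ is a Laurent polynomial of degree $k$. The maximum principle therefore gives

$$\max_{|\zeta|=1}|q(\omega(\zeta))|\ge(1+4\sqrt\epsilon)^{-k}e^{-o(k)}\lambda^k/k!.$$

On a sphere, the supremum of a polynomial of degree $k$ is at most $Ck^d$ times its root mean square. This proves (7).

Frequencies below $(1-\epsilon)kR$ contribute little to $s_k$. Indeed, let $j=\lceil(1-\epsilon/2)k\rceil$. Using $s_j\le j!R^{j-1}$ and $s_k=k!R^{k-1}$,

$$\int_{|\omega|<(1-\epsilon)kR}|\omega|^{2k}d\rho\le((1-\epsilon)kR)^{2(k-j)}s_j^2\le\Big(\frac{(1-\epsilon)k}j\Big)^{2(k-j)}s_k^2=o(s_k^2).$$

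Combining this with (7) and rotation invariance gives

$$\sigma_k\ge e^{-(4\sqrt\epsilon+o(1))k}|v|^kR^{k-1}.$$

Whatever the conditional mean of $c_k$, we have $\mathbb P(|c_k|<\sigma_k/k^2)\le k^{-2}$. Apply Borel–Cantelli and let $\epsilon\to0$. ∎

**Comparing two models.** By (2), the numbers $H_k$ agree at corresponding points. For an analytic kernel, $h$ is analytic and $H_k$ is bounded. For a smooth kernel, $H_k\to\infty$ almost everywhere. So if one kernel is smooth and neither is rough, both are smooth.

The diffeomorphism $f$ and its inverse preserve null sets. Lemma 4 shows that $\kappa=\lim\tilde R_k^*/R_k^*$ exists in $(0,\infty)$, and that

$$|Df\,\tilde X_e|=|X_e\circ f|=\kappa|\tilde X_e|$$

almost everywhere on $U_0$. The vectors $\tilde X_e$ cover a dense set of directions there. By continuity, $Df^\top Df=\kappa^2I$ on $U_0$. ∎

## D Analytic kernels

Let $\rho_0=\rho(\mathbb R^d)$, and define

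$$\Phi(y)=\tfrac12\log\Big(\rho_0^{-1}\!\int e^{2y\omega_1}d\rho\Big),\qquad a=\sup\{y:\Phi(y)<\infty\},\qquad T=\{w\in\mathbb C^d:|\operatorname{Im}w|<a\}.$$

The function $\Phi$ is convex and strictly increasing on $[0,a)$, with $\Phi(0)=0$.

The map $w\mapsto e^{i\omega\cdot w}$ is holomorphic from $T$ into $L^2(\rho)$. So $g=\xi$ almost surely extends holomorphically to $T$, with

$$\mathbb E|g_i(w)|^2=\rho_0e^{2\Phi(|\operatorname{Im}w|)},\qquad \mathbb E\,g_i(w)^2=\rho_0.\tag{8}$$

Fix one of the countably many boxes, and let $p$ denote the entire zero-free extension of the density from that box. The fields $X_i=X_{e_i}$ are then holomorphic on $T$.

### D.1 Extending the map

**Lemma 5.** *Almost surely, the following holds for each $i$ and almost every $w\in T$. Let $\gamma$ be the germ of the complex integral curve of $X_i$ from $w$. If $g_i\circ\gamma$ extends holomorphically to $|t|<\delta$, then so does $\gamma$, with values in $T$.*

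*Proof.* Fix $w$ and condition on the other coordinates of $g$, which determine $\gamma$. Write $e^{i\omega\cdot\gamma(t)}=\sum_kq_k(\omega)t^k$.

The $k$-th Taylor coefficient of $g_i\circ\gamma$ is a centered complex Gaussian variable with second absolute moment $\sigma_k^2=\int|q_k|^2d\rho$. Its real or imaginary part has variance at least $\sigma_k^2/2$. By Borel–Cantelli, its modulus is eventually at least $\sigma_k/k^2$.

So if $g_i\circ\gamma$ extends to $|t|<\delta$, then $\sum\sigma_ks^k<\infty$ for all $s<\delta$. For $\rho$-almost every $\omega$, both $e^{i\omega\cdot\gamma}$ and $e^{-i\omega\cdot\gamma}$ then extend to the disc. Their product is $1$, so they have no zeros, and $\omega\cdot\gamma$ extends. Taking $d$ linearly independent such $\omega$ extends $\gamma$.

The same series shows that $e^{i\omega\cdot\gamma(t)}\in L^2(\rho)$, so $|\operatorname{Im}\gamma|\le a$. The maximum principle makes this inequality strict. Fubini's theorem completes the proof. ∎

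**Lemma 6.** *Let $\Delta=\det Dg$. Almost surely, the analytic set $\Sigma=\{\Delta=0,\ X_1\cdot\nabla\Delta=0\}\subset T$ has complex codimension at least two.*

*Proof.* The two conditions say that $(Dg,D^2g)(w)$ lies in a fixed algebraic set. This set has codimension two. Indeed, the determinant is irreducible, and the map $(w_1^2,w_2,\dots,w_d)$ satisfies the first condition at $0$ but not the second.

We claim that $(Dg,D^2g)(w)$ is nondegenerate as a real Gaussian vector whenever $y=\operatorname{Im}w\ne0$. Otherwise $\operatorname{Re}\,\pi(\partial)g_1(w)$ has variance zero for some nonzero complex polynomial $\pi$ of degree at most two without constant term. Then

$$\pi(i\omega)+\bar\pi(i\omega)e^{2\omega\cdot y}=0$$

on some sphere of positive radius, where $\bar\pi$ has the conjugate coefficients. On a great circle through the direction of $y$, the exponential is not a ratio of trigonometric polynomials. So $\pi(i\omega)$ vanishes on the sphere. Its odd and even parts are homogeneous, hence $\pi=0$, a contradiction.

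Now fix a compact piece of a complex line, disjoint from $\mathbb R^d$. Cover it by $O(\epsilon^{-2})$ discs of radius $\epsilon$. On the event that the first three derivatives of $g$ are bounded by a given constant nearby, each disc meets $\Sigma$ with probability $O(\epsilon^4)$. So the piece almost surely misses $\Sigma$.

Every complex hypersurface meets some line from a fixed countable dense family at a non-real point. Hence $\Sigma$ contains no hypersurface. ∎

Consider two models with analytic kernels. Near a point of $U_0$, the map $f=g^{-1}\circ\tilde g$ is analytic. Call a holomorphic germ from $\tilde T$ to $T$ a *branch* if it satisfies

$$g\circ f=\tilde g,\qquad\tilde p=\pm(p\circ f)\det Df.$$

Every branch is locally biholomorphic, because $\tilde p$ has no zeros. Every branch satisfies (2). We extend $f$ in three steps.

*Step 1: along a flow.* Take local coordinates $(t,c)\in\{|t|<\delta\}\times D'$ on $\tilde T$ in which $\tilde X_i=\partial_t$, with $D'$ a polydisc. We show that a branch defined near $\{0\}\times D'$ extends to the whole chart.

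Work locally in $c$. For almost every small $t_0$, Lemma 5 applies at $f(t_0,c)$ for almost every $c$. The curve $t\mapsto f(t_0+t,c)$ is an integral curve of $\pm X_i$. Along it, $g_i$ equals $\tilde g_i(t_0+t,c)$, which is holomorphic for $|t|<\delta-|t_0|$. So for almost every $c$, the series

$$f(t_0+t,c)=\sum_kf_k(c)t^k$$

converges on that disc and takes values in $T$.

The functions $k^{-1}\log|f_k|$ are plurisubharmonic and locally uniformly bounded above. By Fatou's lemma and the sub-mean value inequality, as in Hartogs' lemma, the almost everywhere bound on their upper limit holds locally uniformly. The series thus converges locally uniformly in $(t,c)$.

Let $t_0\to0$. The extension takes values in $T$, by continuity and the maximum principle. The two identities defining a branch persist.

*Step 2: where $\tilde\Delta\ne0$.* Use $x=\tilde g(z)$ as coordinates on a polydisc. Each $\tilde X_i$ is a nonvanishing multiple of $\partial/\partial x_i$. By Step 1, a branch continues along every path on which only one $x_i$ varies. Applying the monodromy theorem one variable at a time extends it to the polydisc. So branches continue along all paths in $\{\tilde\Delta\ne0\}$.

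*Step 3: across $\tilde\Delta=0$.* Near a point of $\{\tilde\Delta=0\}\setminus\tilde\Sigma$, choose a chart as in Step 1 with $i=1$ and $\{\tilde\Delta=0\}=\{t=0\}$. A branch at a point with small $t_0\ne0$ extends near $\{t_0\}\times D'$ by Step 2. It then extends across $t=0$ by Step 1.

Hence $f$ continues along every path in $\tilde T\setminus\tilde\Sigma$. Removing an analytic set of codimension at least two from a convex domain leaves it simply connected, and holomorphic functions extend across such a set (see Chirka, 1989). With the maximum principle, we obtain a holomorphic map $f:\tilde T\to T$ that is real on $\mathbb R^d$. The same argument applies to $f^{-1}$.

### D.2 Tubes of finite width

Suppose $a<\infty$. For real $z$ and real unit vectors $u,v$, the function $t\mapsto u\cdot f(z+tv)$ maps the strip of half-width $\tilde a$ into the strip of half-width $a$. It is real on the real axis.

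If $\tilde a=\infty$, all these functions are constant, which is impossible. So $\tilde a<\infty$, and the Schwarz–Pick lemma gives $\|Df\|\le a/\tilde a$. By symmetry, $\|(Df)^{-1}\|\le\tilde a/a$. Thus $Df^\top Df=\kappa^2I$ with $\kappa=a/\tilde a$. The case $\tilde a<\infty$ is symmetric.

### D.3 Entire generators

It remains to treat $a=\tilde a=\infty$. Then $\Phi$ and $\tilde\Phi$ grow at least linearly.

We use Borel's growth lemma (see Hayman, 1964) in the following form. If $\Lambda$ is continuous, increasing and unbounded, then every interval $[t,t+1]$ with $t$ large contains a point $r$ with

$$\Lambda\big(r+\Lambda(r)^{-2}\big)\le\Lambda(r)+1.\tag{9}$$

Otherwise the iteration $r\mapsto r+\Lambda(r)^{-2}$, started at $t$, would stay in $[t,t+1]$ while $\Lambda$ tends to infinity.

For large integers $j$, fix $y_j\in[j,j+1]$ satisfying (9) for $\Lambda=\Phi$.

**Lemma 7.** *Almost surely, the following hold for every rational $\delta\in(0,\frac12]$, with $\epsilon=\delta/(8d)$.*

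1. *For large $r$, $\ \max_{|w|\le r}\log|g(w)|\le\Phi((1+\delta)r)$.*
2. *For large $j$, $\ \log|g(w)|\ge(1-\delta)\Phi(y_j)$ on the set*
$$B_j=\{w:\ |\operatorname{Im}w|=y_j,\ |\operatorname{Re}w|\le e^{\epsilon\Phi(y_j)}\}.$$

*Proof.* By (8), the sub-mean value inequality and Borel–Cantelli, $\max_{|w|\le n}|g|\le n^{d+2}e^{\Phi(n+1)}$ for large integers $n$. Convexity and the linear growth of $\Phi$ give part 1.

For part 2, put $S=e^{\Phi(y_j)}$ and $\tau=\Phi(y_j)^{-2}$. By (8) and (9), every $L^q$ norm of $g(w)$ is $O(S)$ within distance $\tau$ of $B_j$. This neighborhood has volume $O(S^{2d\epsilon})$.

Apply the sub-mean value inequality to $|g|^q$ with $q$ large, and then Cauchy's estimate. With probability at least $1-S^{-1}$, we get $|Dg|\le S^{1+\epsilon}$ within distance $\tau/4$ of $B_j$.

The set $B_j$ has real dimension $2d-1$. It has a net of mesh $S^{-\delta-\epsilon}$ with $O(S^{(\delta+2\epsilon)(2d-1)})$ points. By (8), the $2d$ real coordinates of $g$ at a net point are independent, with variances $\rho_0(S^2\pm1)/2$. So $|g|\le2S^{1-\delta}$ there with probability $O(S^{-2d\delta})$.

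The total failure probability is $O(S^{-\delta/2})$, which is summable in $j$. ∎

*The map $f$ is affine.* After exchanging the models if necessary, $\tilde\Phi(t)\le\Phi(t)$ for arbitrarily large $t$. Fix such a $t$. Let $M(r)$ and $I(r)$ be the maxima of $|f|$ and $|\operatorname{Im}f|$ on the complex ball of radius $r$.

Let $t/8\le r\le t/4$, and suppose $I(r)\ge y_j$ with $j$ large. Since $f(0)$ is real, some $z$ in the ball has $|\operatorname{Im}f(z)|=y_j$. Apply Lemma 7 with $\delta=\frac12$ to both sides of $g(f(z))=\tilde g(z)$. Either $M(r)>e^{\epsilon\Phi(y_j)}$, or

$$\Phi(y_j)\le2\tilde\Phi(2r)\le\tilde\Phi(t)\le\Phi(t).$$

It follows that

$$I(r)\le C(t+\log M(r)).\tag{10}$$

Choose $r\in[t/8,t/8+1]$ satisfying (9) for $\Lambda=\log M$, and put $\tau=(\log M(r))^{-2}$. The Borel–Carathéodory inequality on complex lines through $0$ gives

$$M(r)\le Cr\tau^{-1}\big(1+I(r+\tau)\big)\le Cr(\log M(r))^2\big(r+\log M(r)\big).$$

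So $M(r)\le r^3$ for arbitrarily large $r$, and $f$ is a polynomial. Now (10) gives $I(t/4)=O(t)$, and Borel–Carathéodory gives $M(t/8)=O(t)$. Thus $f(z)=Bz+z_*$, with $B$ and $z_*$ real.

*The map $f$ is a similarity.* Choose $y$ with $|y|=y_j$ and $|B^{-1}y|=y_j/\|B\|$. For large $j$, the point $z_*+iy$ lies in $B_j$. Lemma 7 gives

$$(1-\delta)\Phi(y_j)\le\tilde\Phi\big((1+\delta)y_j/\|B\|\big).$$

By convexity, for every $c>1$ and all large $t$,

$$\Phi(t)\le\tilde\Phi(ct/\|B\|).$$

Let $B'$ be the matrix obtained by starting from any point of $U_0$, possibly the same one. The same argument for the inverse map gives $\tilde\Phi(t)\le\Phi(ct/\|B'^{-1}\|)$. Since $\Phi$ is strictly increasing, the two inequalities imply

$$\|B\|\,\|B'^{-1}\|\le1.$$

Taking $B'=B$ shows that $B\in\kappa O(d)$. Taking $B'$ arbitrary, in both orders, shows that $\kappa$ is the same throughout $U_0$. This completes the last case of Theorem 1. ∎
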